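# Exact Stackelberg–Nash Equilibria in a Linear-Quadratic Partially Observed Game with a Large Finite Population

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the linear-quadratic partially observed mean field Stackelberg game of Si, Zheng and Shi, who obtained an $O(N^{-1/2})$-equilibrium in controls adapted to auxiliary, decoupled observations. We keep their open-loop equilibrium concept, but each agent uses its actual observation, which depends on the controls of the others. We assume the usual convexity conditions and a nondegeneracy condition that is weaker than Riccati solvability. For every sufficiently large number $N$ of followers, we construct affine controls at which the followers are in exact Nash equilibrium. No admissible announcement, linear or nonlinear, lowers the leader's cost if the followers answer with a Nash equilibrium whose observations are weakly correlated. If the leader's tracking weights are nondegenerate, this holds for every Nash answer, and our profile is the unique solution of the optimistic Stackelberg problem. We also give a response rule for all admissible announcements in a ball of radius of order $N$. Under this rule the leader's error is zero. The followers' error is zero after affine announcements and $O(N^{-4})$ on bounded sets of other announcements. Finally, we apply the results to a product planning problem with sticky prices.

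## 1 Introduction

Mean field games, introduced by Huang, Malhamé and Caines [2] and by Lasry and Lions [3], replace a large population by its limit. The limiting strategies form an $\varepsilon$-Nash equilibrium of the finite game, typically with $\varepsilon=O(N^{-1/2})$. For *linear-quadratic* (LQ) games, Huang and Yang [4] obtained $O(N^{-1})$. Wang et al. [5] constructed exact equilibria in decentralized classes whose information does not depend on the controls.

Partial observation is harder when an agent's signal responds to the actions of the others. The information structure is then nonclassical, and Witsenhausen [7] showed that affine strategies need not be optimal in such problems. The mean field approach gives approximate equilibria here; see Chen et al. [6] for a recent $O(N^{-1/2})$ result. Srikant and Başar [8, 9] treated two weakly coupled agents by perturbation methods. Babichenko [10] described equilibria with private endogenous signals as fixed points in a space of kernels, and verified that any such fixed point is a Nash equilibrium in strategy maps.

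For Stackelberg games with many followers, approximate equilibria were obtained by Moon and Başar [11], among others. Cong et al. [12] found exact ones when the dynamics are uncoupled and each agent observes its own noise. The closest work is that of Si, Zheng and Shi [1]. They pose a Stackelberg game with coupled states and observations. Their main result, Theorem 4.1 of [1], gives an $O(N^{-1/2})$-Stackelberg–Nash equilibrium, provided several asymmetric Riccati equations are solvable. Its strategies and deviations are adapted to the observations of a limiting system, which the agents of the finite game do not receive.

We study the finite game of [1] with its actual observations. The following contributions hold under Assumptions 2.1 and 2.2 below and for large $N$.

- We construct affine controls at which the followers are in exact Nash equilibrium. No monotonicity, small coupling or short horizon is required.
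- These controls uniquely minimize the leader's cost over all announcements and all weakly correlated Nash answers. Weak correlation holds for all strategies with a given linear growth bound, once $N$ is large in terms of that bound. Under Assumption 2.3, no restriction on the Nash answers is needed.
- For admissible announcements with $\|u_0-\mathbb Eu_0\|\le c_0N$, we give a response rule with leader's error zero and followers' error at most $KN^{-4}\|u_0-\mathbb Eu_0\|^2$. The latter error vanishes for affine announcements, including the optimal one.
- With the auxiliary information of [1], we obtain $\varepsilon=0$ for all announcements.

The main difficulty is the leader's optimality, since a nonlinear announcement may produce non-Gaussian play and change every agent's filtration. We retain only the followers' optimality conditions in linear directions. These conditions are quadratic in the controls and can be adjoined to the leader's cost with a small multiplier. An entropy inequality then controls the change of filtration. The use of information inequalities to certify affine strategies is classical; see Bansal and Başar [13].

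Section 2 formulates the problem, and Section 3 constructs the strategies. Section 4 states and proves the main theorem. Section 5 gives the application, and Section 6 concludes. Auxiliary proofs are in the Appendix.

## 2 Problem formulation

Fix $T>0$ and a complete probability space with a filtration $\mathbb F$. Let $w_i=(W_i,\overline W_i)$, $0\le i\le N$, be $2n$-dimensional blocks of a standard $\mathbb F$-Brownian motion $w$. We write
$$\theta=1/N,\qquad \tilde X=X-\mathbb EX,\qquad X^{(N)}=\theta\sum_{i=1}^NX_i,\qquad |x|_Q^2=x^\top Qx .$$
The symbols $|\cdot|$ and $(\cdot,\cdot)$ refer to Euclidean space, $L^2(0,T)$ or Hilbert–Schmidt operators, according to the argument. For random elements, $\langle X,X'\rangle=\mathbb E(X,X')$ and $\|X\|^2=\langle X,X\rangle$. For $v=(v_0,\dots,v_N)$, put
$$\|v\|_N^2=\|v_0\|^2+\theta\sum_{i=1}^N\|v_i\|^2 .$$
Positive constants $K,c$ may change from line to line and never depend on $N$.

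Agent $0$ is the leader and agents $1,\dots,N$ are the followers. As in [1], the states are
$$\begin{aligned}
dx_0&=(A_0x_0+B_0u_0+\bar A_0\mathbb Ex_0+C_0x^{(N)}+b_0)dt+\sigma_0dW_0+\bar\sigma_0d\overline W_0,\\
dx_i&=(Ax_i+Bu_i+\bar A\mathbb Ex_i+Cx^{(N)}+F\mathbb Ex_0+b)dt+\sigma dW_i+\bar\sigma d\overline W_i,
\end{aligned}\tag{2.1}$$
with $x_0(0)=\xi_0\in\mathbb R^n$ and $x_i(0)=\xi\in\mathbb R^n$. The observations start from zero and satisfy
$$\begin{aligned}
dY_0&=(H_0x_0+\bar H_0\mathbb Ex_0+I_0x^{(N)}+h_0)dt+f_0d\overline W_0,\\
dY_i&=(Hx_i+\bar H\mathbb Ex_i+Ix^{(N)}+h)dt+fd\overline W_i .
\end{aligned}\tag{2.2}$$
With $e_0=x_0-\Gamma_0x^{(N)}-\bar\Gamma_0\mathbb Ex_0$, the costs are
$$\begin{aligned}
\mathcal J_0=\tfrac12\mathbb E\Big\{&\int_0^T\big(|e_0-\eta_0|_{Q_0}^2+|u_0|_{R_0}^2+2u_0^\top S_0e_0\big)dt\\
&+|(x_0-\Gamma_1x^{(N)}-\bar\Gamma_1\mathbb Ex_0)(T)-\eta_1|_{G_0}^2\Big\},\\
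\mathcal J_i=\tfrac12\mathbb E\Big\{&\int_0^T\big(|x_i-\Gamma_2x^{(N)}-\bar\Gamma_2\mathbb Ex_i-\Gamma_3x_0-\bar\Gamma_3\mathbb Ex_0-\eta_2|_Q^2\\
&\qquad+|u_i|_R^2+2u_i^\top S(x_i-\bar\Gamma_2\mathbb Ex_i)\big)dt\\
&+|(x_i-\Gamma_4x^{(N)}-\bar\Gamma_4\mathbb Ex_i-\Gamma_5x_0-\bar\Gamma_5\mathbb Ex_0)(T)-\eta_4|_G^2\Big\}.
\end{aligned}$$

**Assumption 2.1.** The coefficients are deterministic, measurable and bounded, and so are $f^{-1}$ and $f_0^{-1}$. The weights are symmetric, $R$ and $R_0$ are uniformly positive definite, and
$$G\ge0,\quad G_0\ge0,\quad Q-S^\top R^{-1}S\ge0,\quad \hat Q_0:=Q_0-S_0^\top R_0^{-1}S_0\ge0 .$$

This is the standing assumption of [1], with the bounded inverses used there made explicit.

A *profile* $u=(u_0,\dots,u_N)$ consists of square-integrable, $\mathbb F$-progressive, $\mathbb R^k$-valued controls. As in [1], we separate an agent's observation from its own control. Let $Y_i^\circ$ be the process $Y_i$ obtained by replacing $u_i$ with $0$ and keeping the other controls. Agent $i$ can compute $Y_i^\circ$ from $Y_i$ and its own control. Let $\mathbb F^i$ be the completed filtration of $Y_i^\circ$. It does not depend on $u_i$, but it does depend on the other followers' controls.

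A profile is *admissible* if every $u_i$ is $\mathbb F^i$-progressive. An admissible profile is a *Nash profile* if no follower $i$ can lower $\mathcal J_i$ by switching to another $\mathbb F^i$-progressive control. As in [1], the other control processes stay fixed during this deviation.

**Problem 2.1.** Find a Nash profile that minimizes $\mathcal J_0$ among all Nash profiles.

This is the optimistic form of Problem 2.1 of [1]: if the followers have several equilibria, the leader may select one.

For the next assumption, set the noises and $\xi,\xi_0,b,b_0,\eta_0,\eta_1,\eta_2,\eta_4$ to zero. Suppose the leader uses $\alpha_0\in L^2(0,T)$ and all followers use $\alpha\in L^2(0,T)$. Call $\alpha$ a *consistent response* to $\alpha_0$ if it minimizes a follower's cost when the resulting paths $x^{(N)}$ and $x_0$ are frozen.

**Assumption 2.2.** (i) The only consistent response to $\alpha_0=0$ is $\alpha=0$. (ii) If the leader's cost vanishes at $\alpha_0$ and a consistent response to it, then $\alpha_0=0$.

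**Remark 2.1.** Part (ii) is automatic if $S_0=0$ or $\hat Q_0>0$, by completing the square.

Both parts follow from the Riccati solvability assumed in [1]. A violation would give a nonzero solution of the followers' or the leader's homogeneous Hamiltonian system for the means. If a Riccati solution $P$ decouples that system, then the costate minus $P$ times the state solves a homogeneous linear equation with zero terminal value. It therefore vanishes, and so does the state, which starts from zero.

The converse fails (compare [17]). Take $n=k=1$, $B=Q=R=R_0=f=f_0=1$, $\Gamma_2=2$, and all other coefficients zero. The followers' system is $\dot z=-p$, $\dot p=z$, $z(0)=p(T)=0$. Assumption 2.2 holds whenever $\cos T\ne0$, while the Riccati solution $-\tan(T-t)$ exists on $[0,T]$ only for $T<\pi/2$.

The last assumption is used only in Theorem 4.1(iii).

**Assumption 2.3.** $\hat Q_0$ is uniformly positive definite, $\Gamma_0$ has a bounded inverse, and $\ker(G_0\Gamma_1)\subset\ker(G\Gamma_4)$.

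## 3 Construction of the strategies

In Sections 3 and 4, Assumptions 2.1 and 2.2 hold and $N$ is large.

Let $\mathbb V$ be the Hilbert space of square-integrable matrix kernels on $\{0\le s<t\le T\}$, viewed as Volterra operators. For $L\in\mathbb V$, the inverse $(\mathrm{Id}+L)^{-1}$ exists and belongs to $\mathrm{Id}+\mathbb V$. It is analytic in $L$ and bounded on bounded sets. Its kernel is bounded if that of $L$ is.

We write $L\dot Z(t)=\int_0^tL(t,s)dZ(s)$, and read identities between dotted processes in integrated form. A *Wiener integral* is a random element $\mathcal B\dot w$, where $\mathcal B$ is a deterministic Hilbert–Schmidt operator, not necessarily causal.

### 3.1 Decomposition into means and fluctuations

Each cost splits as $\mathcal J_i(u)=\mathcal J_i^m(\mathbb Eu)+\mathcal J_i^f(\tilde u)$, and the filtrations depend only on $\tilde u$. The two parts can therefore be treated separately.

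Put $a=\tilde u^{(N)}$. By (2.1),
$$\tilde x^{(N)}=\mathcal Xa+\mathcal X'\dot w^{(N)},$$
where $y=\mathcal Xa$ solves $\dot y=(A+C)y+Ba$, $y(0)=0$, and $\mathcal X'$ is a bounded Volterra kernel. Each $\tilde x_i$, $i\ge0$, is a sum of bounded Volterra kernels applied to $\tilde u_i$, $\dot w_i$ and $\tilde x^{(N)}$. None of these kernels depends on $N$.

**Observations.** Substitute these expressions into $f^{-1}d\tilde Y_i^\circ$. Apart from the contribution of the average state, the coefficient of $\dot{\overline W}_i$ lies in $\mathrm{Id}+\mathbb V$. Apply its inverse, and do the same for the leader. This gives centered processes $Z_i$ that generate $\mathbb F^i$ and satisfy
$$\begin{aligned}
\dot Z_i&=\mathcal C\dot w_i+\beta_i,&\beta_i&=\mathcal G\dot w^{(N)}+\mathcal V(a-\theta\tilde u_i),\quad i\ge1,\\
\dot Z_0&=\mathcal C_0\dot w_0+\beta_0,&\beta_0&=\mathcal G_0\dot w^{(N)}+\mathcal V_0a .
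\end{aligned}\tag{3.1}$$
Here $\mathcal C=(\mathcal H,\mathrm{Id})$ and $\mathcal C_0=(\mathcal H_0,\mathrm{Id})$. The Volterra kernels $\mathcal H,\mathcal H_0,\mathcal G,\mathcal G_0,\mathcal V,\mathcal V_0$ are bounded and independent of $N$. Note that $|L\mathcal C|\ge|L|$ and $|L\mathcal C_0|\ge|L|$.

The same transformation turns the full observation $Y_i$ into
$$Z_i+\int_0^\cdot\mathcal U_i\tilde u_i\,dt,\qquad \mathcal U_i\in\mathbb V .\tag{3.2}$$
Define $\zeta_i$ by (3.1) with $\beta_i$ omitted. These independent processes generate the auxiliary filtrations of [1].

**Followers' costs.** Adding a centered $v$ to $\tilde u_i$ changes $\mathcal J_i^f$ by
$$\langle g_i,v\rangle+\tfrac12\langle(\mathcal M^\theta+\theta\mathcal N^\theta)v,v\rangle,\tag{3.3}$$
where the pathwise gradient has the form
$$g_i=\mathcal M^\theta\tilde u_i+\mathcal N^\theta a+\mathcal O^\theta\tilde u_0+\mathcal P^\theta\dot w_i+\mathcal P_1^\theta\dot w^{(N)}+\mathcal P_2^\theta\dot w_0 .\tag{3.4}$$
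These operators are deterministic and bounded, and the last three are Hilbert–Schmidt. They are affine in $\theta$, because the effect of $v$ on the states is. Since $a$ enters only through $\tilde x^{(N)}$,
$$\|\mathcal Va\|+\|\mathcal V_0a\|+\|\mathcal N^\theta a\|\le K\|a\|_*,\qquad
\|a\|_*:=\|\mathcal Xa\|+\|G\Gamma_4(\mathcal Xa)(T)\|\le K\|a\| .\tag{3.5}$$
Let $\dot y=Ay+Bv$, $y(0)=0$. Completing the square and inverting a Volterra operator give
$$(\mathcal M^0v,v)\ge\int_0^T|v+R^{-1}Sy|_R^2\,dt\ge c|v|^2 .$$
Hence $\mathcal M^\theta$ and $\mathcal M^\theta+\theta\mathcal N^\theta$ are uniformly positive for large $N$. The Nash condition for the fluctuations is therefore
$$\langle g_i,v\rangle=0\quad\text{for every square-integrable $\mathbb F^i$-progressive $v$ and every }i\ge1.\tag{3.6}$$
We need not require $v$ to be centered, because $g_i$ is.

**Leader's cost.** We have $\mathcal J_0^f=\frac12\|E\|^2$, where
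$$\begin{aligned}
E&=\Big(\hat Q_0^{1/2}\tilde e_0,\ R_0^{1/2}(\tilde u_0+R_0^{-1}S_0\tilde e_0),\ G_0^{1/2}(\tilde x_0-\Gamma_1\tilde x^{(N)})(T)\Big)\\
&=\mathcal D\tilde u_0+\mathcal D'a+\mathcal E\dot w_0+\mathcal E'\dot w^{(N)} .
\end{aligned}\tag{3.7}$$
These operators do not depend on $N$, and $\mathcal E,\mathcal E'$ are Hilbert–Schmidt. The second component of $E$ shows that $|\mathcal Dv|\ge c|v|$.

### 3.2 Mean controls

**Proposition 3.1.** *For every leader's mean $\alpha_0$, the followers' game with costs $\mathcal J_i^m$ has a unique Nash equilibrium. In it, all followers use $r^\theta(\alpha_0)$, where $r^\theta$ is affine and uniformly Lipschitz. The leader's resulting cost is strongly convex, uniformly in large $N$. Its minimizer $\alpha_0^\theta$ is analytic in $\theta$ near $0$.*

*Proof.* The gradient of $\mathcal J_i^m$ in $\alpha_i=\mathbb Eu_i$ is
$$\bar{\mathcal M}^\theta\alpha_i+\bar{\mathcal N}^\theta\alpha^{(N)}+\bar{\mathcal O}^\theta\alpha_0+\bar g^\theta,$$
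with coefficients affine in $\theta$. The argument used for $\mathcal M^0$, with $A+\bar A$ in place of $A$ and $y-\bar\Gamma_2y$ in the running cost, gives $\bar{\mathcal M}^0\ge c$. So for large $N$ the Nash condition is the vanishing of these gradients. Subtracting two of them shows that all $\alpha_i$, $i\ge1$, agree.

The operator $\bar{\mathcal M}^0+\bar{\mathcal N}^0$ is $R$ plus a compact operator, and is injective by Assumption 2.2(i). It is therefore invertible, and so are its small perturbations. Thus
$$r^\theta(\alpha_0)=-(\bar{\mathcal M}^\theta+\bar{\mathcal N}^\theta)^{-1}(\bar{\mathcal O}^\theta\alpha_0+\bar g^\theta).$$
The leader's resulting cost is quadratic in $\alpha_0$, with coefficients analytic in $\theta$. At $\theta=0$ its Hessian is nonnegative, equals $R_0$ plus a compact operator, and is injective by Assumption 2.2(ii). The Hessian is thus uniformly positive for all small $\theta$. ∎

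### 3.3 Gains of the leader and the followers

Given $L,L_0\in\mathbb V$, consider the *linear profile* $\tilde u_i=L\dot Z_i$, $\tilde u_0=L_0\dot Z_0$. System (3.1) then has the unique solution
$$\begin{aligned}
\dot Z^{(N)}&=(\mathrm{Id}-(1-\theta)\mathcal VL)^{-1}(\mathcal C+\mathcal G)\dot w^{(N)},\\
\dot Z_i-\dot Z^{(N)}&=(\mathrm{Id}+\theta\mathcal VL)^{-1}\mathcal C(\dot w_i-\dot w^{(N)}),\\
\dot Z_0&=\mathcal C_0\dot w_0+\mathcal G_0\dot w^{(N)}+\mathcal V_0L\dot Z^{(N)} .
\end{aligned}\tag{3.8}$$
This profile is admissible and Gaussian. By (3.2) and Volterra inversion, each control is a causal affine function of the agent's own $Y_i$. If $w'$ denotes the coordinates of $w$ other than $\overline W_i$, then
$$\dot Z_i=(\mathrm{Id}+\mathcal A_i)\dot{\overline W}_i+\mathcal A_i'\dot w',\qquad \mathcal A_i,\mathcal A_i'\in\mathbb V,\quad i\ge0.\tag{3.9}$$
For bounded $L$, the norms $|\mathcal A_i|$ are bounded uniformly in $N$.

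For a Wiener integral $\chi$, write $\chi\perp Z_i$ if $\langle\chi,\lambda\dot Z_i\rangle=0$ for all $\lambda\in\mathbb V$. By joint Gaussianity, this means that $\chi(t)$ is independent of $Z_i|_{[0,t]}$ for almost every $t$. We use the same notation for $\zeta_i$.

Along linear profiles, define $\Phi(\theta,L,L_0)\in\mathbb V$ and $\Psi(\theta,L,L_0)\in\mathbb R$ by
$$(\Phi,\lambda)=\langle g_i,\lambda\dot Z_i\rangle,\qquad \Psi=\mathcal J_0^f .$$
By symmetry, $\Phi$ does not depend on $i\ge1$. The equation $\Phi=0$ says that $g_i\perp Z_i$, and hence implies (3.6).

**Proposition 3.2.** *(i) For small $\theta$, the function $(L,L_0,\lambda)\mapsto\Psi+(\Phi,\lambda)$ has a critical point $(L^\theta,L_0^\theta,\lambda^\theta)$, analytic in $\theta$, with $|\lambda^\theta|\le K\theta$. The kernel $L_0^0$ minimizes $|\mathcal DL_0\mathcal C_0+\mathcal E|$.*

*(ii) There are $c_0>0$ and a bounded map $\ell$ such that $\Phi(\theta,\ell(\theta,\theta L_0),L_0)=0$ for large $N$ and $|L_0|\le c_0N$. Moreover, $\ell(\theta,\theta L_0^\theta)=L^\theta$.*

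*Proof.* The processes $w_i-w^{(N)}$, $w^{(N)}$ and $w_0$ are independent Brownian motions with variance parameters $1-\theta$, $\theta$ and $1$. By (3.4), (3.7) and (3.8), both $(\Phi,\lambda)$ and $\Psi$ are sums of Hilbert–Schmidt products with these weights. These formulas extend $\Phi$ and $\Psi$ analytically to real $\theta$. At $\theta=0$,
$$(\Phi,\lambda)=(\mathcal M^0L\mathcal C+\mathcal P^0,\lambda\mathcal C),\qquad
\Psi=\tfrac12|\mathcal DL_0\mathcal C_0+\mathcal E|^2 .$$
Here $\Phi$ is affine in $L$, with uniformly positive linear part $\mathbf A$, and $\Psi$ is quadratic in $L_0$, with uniformly positive Hessian $\mathbf A_0$. So there is a critical point $(L^0,L_0^0,0)$. The Hessian at this point is the invertible map
$$(L',L_0',\lambda')\mapsto(\mathbf A^*\lambda',\mathbf A_0L_0',\mathbf AL').$$
The analytic implicit function theorem proves (i).

The kernel $L_0$ enters $\Phi$ only through $\langle\mathcal O^\theta L_0\dot Z_0,\lambda\dot Z_i\rangle$. Only $w^{(N)}$ contributes to this term, so it carries the weight $\theta$. Thus $\Phi$ is an analytic function of $(\theta,L,\theta L_0)$. The implicit function theorem at $(0,L^0,0)$, with its local uniqueness, proves (ii). ∎

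Our candidate is the profile
$$u_0^*=\alpha_0^\theta+L_0^\theta\dot Z_0^*,\qquad u_i^*=r^\theta(\alpha_0^\theta)+L^\theta\dot Z_i^*,\tag{3.10}$$
where a star on a process refers to this profile.

For an arbitrary control $u_0$, let $L_0[u_0]$ minimize $\|\tilde u_0-L_0\dot\zeta_0\|$ over $L_0\in\mathbb V$. Then $|L_0[u_0]|\le\|\tilde u_0\|$. When $\|\tilde u_0\|\le c_0N$, define the followers' response by
$$u_i^*(u_0)=r^\theta(\mathbb Eu_0)+\ell(\theta,\theta L_0[u_0])\dot Z_i,\qquad i\ge1.\tag{3.11}$$
Since $\beta_0^*$ is independent of $w_0$, we have $L_0[u_0^*]=L_0^\theta$. Hence $u_i^*(u_0^*)=u_i^*$.

## 4 Stackelberg–Nash equilibria analysis

**Definition 4.1.** The *observation correlation* $\rho(u)\in[0,1]$ of an admissible profile is the least $\rho$ such that
$$|\langle X,X'\rangle|\le\rho\|X\|\,\|X'\|$$
whenever $0\le i<j\le N$ and $X,X'$ are centered square-integrable functions of the paths $Z_i,Z_j$, respectively.

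By expansion in a basis, the same inequality holds for $X,X'$ with values in a separable Hilbert space. Our main result is the following.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold. There are positive constants $N_0,\rho_0,c,K$, depending only on $T$ and the coefficients, such that the following statements hold for all $N\ge N_0$.*

*(i) The profile $u^*$ in (3.10) is a Nash profile, and $\rho(u^*)\le K/N\le\rho_0$. A follower also cannot gain by using a control that is only required to be adapted to its resulting observation $Y_i$.*

*(ii) Every Nash profile $u$ with $\rho(u)\le\rho_0$ satisfies*
$$\mathcal J_0(u)\ge\mathcal J_0(u^*)+c\|u-u^*\|_N^2 .\tag{4.1}$$
*If such a profile has $u_0=u_0^*$, then $u=u^*$.*

*(iii) If Assumption 2.3 also holds, then (4.1) holds for every Nash profile. Thus $u^*$ is the unique solution of Problem 2.1.*

*(iv) Let $\|\tilde u_0\|\le c_0N$, and suppose that $u_0$ and the responses (3.11) form an admissible profile $u$. Then $\mathcal J_0(u)\ge\mathcal J_0(u^*)$. No follower $i$ can gain more than*
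$$KN^{-4}\inf_{L_0\in\mathbb V}\|\tilde u_0-L_0\dot Z_0\|^2$$
*by an $\mathbb F^i$-progressive deviation.*

The next proposition shows that the condition in (ii) covers a large class of nonlinear strategies. It requires neither continuity nor symmetry, and places no restriction on the leader.

**Proposition 4.1.** *Let $u$ be admissible, with $\tilde u_i(t)=\gamma_i(t,Z_i)$ for nonanticipative measurable maps $\gamma_i$, $i\ge1$. Suppose that*
$$\mathbb E\exp\big(|\gamma_i(t,\zeta_i)|^2/M^2\big)\le2\quad\text{for almost every $t$ and every }i\ge1.$$
*Then $\rho(u)\le K_MN^{-1/2}$, where $K_M$ depends only on $M$, $T$ and the coefficients.*

The hypothesis holds with $M=KM'$ if $|\gamma_i(t,z)|\le M'(1+\sup_{s\le t}|z(s)|)$, because $\sup_t|\zeta_i(t)|$ has Gaussian tails.

The proof of the theorem uses four lemmas. They and Proposition 4.1 are proved in the Appendix.

**Lemma 4.1.** *In every admissible profile, $(w_i,\tilde u_i)_{i\ge1}$ is independent of $w_0$.*

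**Lemma 4.2.** *Let $0\le i\le N$, and let $\chi$ be a Wiener integral with $\chi\perp Z_i^*$. Let $\dot Z=\dot Z_i^*+\kappa$, where $\kappa$ is square-integrable and $\mathbb F$-progressive. Then every square-integrable $v$ adapted to $Z$ satisfies*
$$|\langle\chi,v\rangle|\le K\|\chi\|\,\|\kappa\|\,\|v\| .$$

**Lemma 4.3.** *Consider linear profiles with $L$ in a bounded set, and let $i\ne j$. If $X$ is a square-integrable function of $Z_j$ with no Wiener chaos component of order below $m\in\{1,2\}$, then*
$$\|\mathbb E[X\mid Z_i]\|\le K\theta^m\|X\| .$$

**Lemma 4.4.** *Suppose follower $i$ deviates from $u^*$ to a control adapted to its resulting observation $Y_i$. Then $Z_i^*$ is adapted to $Y_i$, and $\mathbb E[g_i^*(t)\mid Y_i|_{[0,t]}]=0$ for almost every $t$.*

*Proof of Theorem 4.1(i).* The means are in equilibrium by Proposition 3.1. Criticality in $\lambda$ gives $\Phi=0$, and hence (3.6). Lemma 4.3 bounds $\rho(u^*)$. The last assertion follows from Lemma 4.4 and (3.3). ∎

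*Proof of Theorem 4.1(ii) and (iii).* Proposition 3.1 settles the mean parts, so we consider the fluctuations. We omit the superscript on $L^\theta,L_0^\theta,\lambda^\theta$.

**Step 1: coordinates.** For an admissible profile, define
$$v_i=\tilde u_i-L\dot Z_i\quad(i\ge1),\qquad v_0=\tilde u_0-L_0\dot Z_0,\qquad \kappa_i=\dot Z_i-\dot Z_i^* .$$
Each $v_i$ is centered and $\mathbb F^i$-progressive. Let $\delta$ denote the difference from the starred profile. Solving (3.1) gives
$$\begin{gathered}
\delta a=(\mathrm{Id}-(1-\theta)L\mathcal V)^{-1}v^{(N)},\qquad \kappa_0=\mathcal V_0\delta a,\qquad
\kappa_i=(\mathrm{Id}+\theta\mathcal VL)^{-1}\mathcal V(\delta a-\theta v_i),\\
\delta\tilde u_0=v_0+L_0\kappa_0,\qquad \delta\tilde u_i=v_i+L\kappa_i .
\end{gathered}$$
All differences are thus deterministic linear functions of $v$. By (3.5) and (3.7),
$$\begin{gathered}
\|\kappa_0\|\le K\|\delta a\|_*,\qquad \|\kappa_i\|\le K(\|\delta a\|_*+\theta\|v_i\|),\qquad \|\delta a\|_*\le K\|v^{(N)}\|,\\
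\delta E=\mathcal Dv_0+\mathcal Tv^{(N)},\qquad \|\delta\tilde u\|_N\le K\|v\|_N,
\end{gathered}\tag{4.2}$$
where $\mathcal T$ is bounded uniformly in $N$.

**Step 2: the Lagrangian.** Define
$$\mathcal L(v)=\tfrac12\|E\|^2+\theta\sum_{i\ge1}\langle g_i,\lambda\dot Z_i\rangle .$$
By (3.6), $\mathcal L=\mathcal J_0^f$ at every Nash profile, Gaussian or not. Moreover, $\mathcal L$ is exactly quadratic:
$$\mathcal L(v)=\mathcal L(0)+\mathcal L_1(v)+\tfrac12\|\delta E\|^2+\theta\sum_{i\ge1}\langle\delta g_i,\lambda\kappa_i\rangle,\tag{4.3}$$
$$\mathcal L_1(v)=\langle E^*,\delta E\rangle+\theta\sum_{i\ge1}\big(\langle\delta g_i,\lambda\dot Z_i^*\rangle+\langle g_i^*,\lambda\kappa_i\rangle\big).$$
Since $|\lambda|\le K\theta$, the last term of (4.3) is at most $K\theta\|v\|_N^2$ in absolute value.

Put $E^\infty=(\mathcal DL_0^0\mathcal C_0+\mathcal E)\dot w_0$. By (3.7), (3.8) and $|L_0-L_0^0|\le K\theta$, we have $\|E^*-E^\infty\|\le K\sqrt\theta$. The linear functional $\mathcal L_1(v)-\langle E^\infty,\delta E\rangle$ is therefore bounded by $K\sqrt\theta\|v\|_N$ for all square-integrable $v$, adapted or not. Taking adjoints of the deterministic operators gives
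$$\mathcal L_1(v)=\langle E^\infty,\delta E\rangle+\langle\chi_0,v_0\rangle+\theta\sum_{i\ge1}\langle\chi_i,v_i\rangle,\tag{4.4}$$
where the $\chi_i$ are Wiener integrals and $\|\chi\|_N\le K\sqrt\theta$. By symmetry among the followers, $\|\chi_i\|\le K\sqrt\theta$ for every $i$.

We claim that $\langle E^\infty,\delta E\rangle=0$ for every admissible profile. By Lemma 4.1, $v^{(N)}$ is independent of the centered variable $E^\infty$. The minimizing property of $L_0^0$ gives $\mathcal D^*E^\infty\perp\zeta_0$. Also, $v_0(t)$ is a function of $\zeta_0|_{[0,t]}$ and $\beta_0$, and $\beta_0$ is independent of $w_0$. So $v_0(t)$ is independent of $(\mathcal D^*E^\infty)(t)$. The formula for $\delta E$ in (4.2) now proves the claim.

Next take the linear profile with gains $(L+sL',L_0+sL_0')$. On it, $\mathcal L=\Psi+(\Phi,\lambda)$. As $s\to0$, we have $v_i/s\to L'\dot Z_i^*$ and $v_0/s\to L_0'\dot Z_0^*$ in mean square. Criticality and (4.4) give
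$$\langle\chi_0,L_0'\dot Z_0^*\rangle+\theta\sum_{i\ge1}\langle\chi_i,L'\dot Z_i^*\rangle=0 .$$
The terms of the sum are equal, and $L',L_0'$ are arbitrary. Hence $\chi_i\perp Z_i^*$ for all $i\ge0$.

Lemma 4.2 now gives $|\langle\chi_i,v_i\rangle|\le K\sqrt\theta\|\kappa_i\|\,\|v_i\|$ for every admissible profile. Combining this with (4.2)–(4.4), every Nash profile satisfies
$$\mathcal J_0^f(\tilde u)-\mathcal J_0^f(\tilde u^*)\ge\tfrac12\|\delta E\|^2-K\sqrt\theta\,\|v\|_N^2 .\tag{4.5}$$
For large $N$, inequality (4.1) therefore follows once we prove
$$\|v\|_N\le K\|\delta E\| .\tag{4.6}$$

**Step 3: stability of the followers.** Let $u$ be a Nash profile and $\rho=\rho(u)$. Testing (3.6) with $v_i$ gives
$$-\langle\mathcal M^\theta v_i,v_i\rangle=\langle g_i^*,v_i\rangle+\langle\mathcal M^\theta L\kappa_i+\mathcal N^\theta\delta a+\mathcal O^\theta L_0\kappa_0,v_i\rangle+\langle\mathcal O^\theta v_0,v_i\rangle .$$
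Since $g_i^*\perp Z_i^*$ and $\|g_i^*\|\le K$, Lemma 4.2 bounds the first term on the right by $K\|\kappa_i\|\,\|v_i\|$. Definition 4.1 bounds the last by $K\rho\|v_0\|\,\|v_i\|$. Use (3.5) and (4.2), and absorb the term $K\theta\|v_i\|^2$ into the left side. We obtain
$$\|v_i\|\le K\big(\|\delta a\|_*+\rho\|v_0\|\big),\qquad i\ge1.\tag{4.7}$$

**Step 4: proof of (ii).** Put $V^2=\theta\sum_{i\ge1}\|v_i\|^2$. Expanding the square gives $\|v^{(N)}\|^2\le(\theta+\rho)V^2$. Thus (4.2) and (4.7) imply
$$V\le K\sqrt{\theta+\rho}\;V+K\rho\|v_0\| .$$
For small $\rho_0$ and $\theta$, it follows that $V\le K\rho_0\|v_0\|$. Then
$$\|\delta E\|\ge c\|v_0\|-KV\ge(c-K\rho_0)\|v_0\|,$$
which proves (4.6) when $\rho_0$ is small enough.

If $u_0=u_0^*$, then $v_0=-L_0\kappa_0$. Hence $\|v_0\|\le KV\le K\rho_0\|v_0\|$, which forces $v=0$ for small $\rho_0$.

**Step 5: proof of (iii).** Put $y=\mathcal X\delta a$, $y_0=\delta\tilde x_0$ and $e=y_0-\Gamma_0y$. Under Assumption 2.3, the first two components of (3.7) give $\|e\|+\|\delta\tilde u_0\|\le K\|\delta E\|$. Moreover,
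$$\dot y_0=A_0y_0+B_0\delta\tilde u_0+C_0\Gamma_0^{-1}(y_0-e),\qquad y_0(0)=0 .$$
Gronwall's inequality gives $\sup_t\|y_0(t)\|+\|y\|\le K\|\delta E\|$. The third component of (3.7) and the kernel condition give
$$\|G\Gamma_4y(T)\|\le K\|G_0\Gamma_1y(T)\|\le K\|\delta E\| .$$
Thus $\|\delta a\|_*\le K\|\delta E\|$. The same bound follows for $v_0=\delta\tilde u_0-L_0\kappa_0$. Finally, (4.7) with $\rho\le1$ proves (4.6). ∎

*Proof of Theorem 4.1(iv).* The followers are affine, so $Z_0$ is Gaussian. Write $\tilde u_0=L_0\dot Z_0+\phi$, where $L_0$ attains the infimum in the statement. For almost every $t$, the variable $\phi(t)$ is a centered function of $Z_0|_{[0,t]}$ that is uncorrelated with this path. It therefore lies in the chaoses of order at least two, and is orthogonal to every Wiener integral. Since $\beta_0$ is independent of $w_0$, it follows that $L_0=L_0[u_0]$.

Let $u'$ be the profile obtained by deleting $\phi$. It is a Nash profile by Propositions 3.1 and 3.2(ii), and $\rho(u')\le K\theta$ by Lemma 4.3. Orthogonality and part (ii) give
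$$\mathcal J_0(u)=\mathcal J_0(u')+\tfrac12\|\mathcal D\phi\|^2\ge\mathcal J_0(u^*).$$
The gradients $g_i$ at $u$ and $u'$ differ by $\mathcal O^\theta\phi$. For $\mathbb F^i$-progressive $v$, Lemma 4.3 with $m=2$ gives $|\langle g_i,v\rangle|\le K\theta^2\|\phi\|\,\|v\|$. By (3.3), follower $i$ gains at most $K\theta^4\|\phi\|^2$. ∎

For the information structure used in Theorem 4.1 of [1], the error vanishes after every announcement.

**Corollary 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let agent $i$ instead use square-integrable controls adapted to $\zeta_i$. For large $N$ there is a response rule that assigns an exact Nash equilibrium to every announcement. The leader has a unique optimal announcement against this rule.*

*Proof.* Repeat the construction and proof with $\mathcal G,\mathcal G_0,\mathcal V,\mathcal V_0$ replaced by zero in (3.1). Then $\rho=0$ for every admissible profile, and $\tilde u_0$ drops out of (3.6) by independence. So $r^\theta(\mathbb Eu_0)+L^\theta\dot\zeta_i$ is an exact Nash answer to every $u_0$. Apply (4.1). ∎

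## 5 Application to a product planning problem with sticky prices

In Section 5 of [1], the states are regional prices and the controls are the outputs of a headquarters and $N$ local manufacturers. The numerical data there correspond to $n=k=1$ and
$$\begin{gathered}
A=A_0=-3,\quad B=-0.9,\quad C=F=0.9,\quad B_0=-1.5,\quad C_0=1.5,\\
Q=5,\quad Q_0=3,\quad R=R_0=1,\quad S=S_0=-\tfrac12,\quad \Gamma_2=\Gamma_3=\tfrac12,\quad f=f_0=0.8 .
\end{gathered}$$
There are no terminal costs, and the other mean field coupling coefficients vanish. Assumptions 2.1 and 2.2(ii) hold because $Q-S^2>0$ and $Q_0-S_0^2>0$.

To check Assumption 2.2(i), let $\mathcal K$ be causal convolution with $e^{-3t}$. Its operator norm is at most $1/3$, and $(\mathcal K\alpha,\alpha)\ge0$. A consistent response $\alpha$ to zero, with follower state $z$ and leader state $z_0$, satisfies
$$z_0=1.5\,\mathcal Kz,\qquad z=0.9\,\mathcal K(z+z_0-\alpha),\qquad
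\alpha+0.45\,\mathcal K^*\alpha=\tfrac12z+2.25\,\mathcal K^*(z-z_0).$$
The first two equations give $|z_0|\le\frac12|z|$ and $|z|\le\frac6{11}|\alpha|$. Pairing the third with $\alpha$ gives
$$|\alpha|\le\tfrac{13}8|z|\le\tfrac{39}{44}|\alpha|,$$
so $\alpha=0$.

Thus parts (i), (ii) and (iv) of Theorem 4.1 apply for every horizon $T$, once $N$ is large enough. The local manufacturers have an exact equilibrium in production plans that use only their actual noisy price signals. The headquarters' plan is exactly optimal over all weakly correlated Nash profiles. Part (iii) does not apply, since $\Gamma_0=0$.

## 6 Conclusion

Under Assumptions 2.1 and 2.2, the game of [1] with its actual observations has, for large $N$, an affine Nash profile that is optimal for the leader among all weakly correlated Nash profiles. Under Assumption 2.3 it is optimal among all Nash profiles.

Several questions remain. After a non-affine announcement, we do not prove that an exact Nash answer exists; we construct the approximate answer of Theorem 4.1(iv). Without Assumption 2.3, we do not exclude strongly correlated Nash profiles that are better for the leader. The threshold $N_0$ is not computed. Closed-loop equilibria, in which the other agents react to a follower's deviation, are not treated.

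## Appendix

We use three standard facts. Let $X=\mathsf B+\int_0^\cdot q\,dt$, where $\mathsf B$ is an $\mathbb F$-Brownian motion and $q$ is progressive with $\|q\|<\infty$. Let $\mathsf H$ denote relative entropy.

- **(F1)** The law of $X|_{[0,t]}$ has entropy at most $\frac12\mathbb E\int_0^t|q|^2ds$ relative to Wiener measure (Föllmer; see [19, Proposition 1]).
- **(F2)** If $q$ is adapted to $X$, that law has density $\exp(\int_0^tq\,dX-\frac12\int_0^t|q|^2ds)$ on $\{\int_0^t|q|^2ds<\infty\}$, and zero elsewhere [20, Chapter 7].
- **(F3)** $\mathbb E_{\mathbb P}\varphi\le\mathsf H(\mathbb P\mid\mathbb Q)+\log\mathbb E_{\mathbb Q}e^\varphi$ (the Gibbs inequality).

### A.1 Proof of Lemma 4.1

Put $\hat w_j=(W_j,\overline W_j+\int_0^\cdot\beta_jdt)$. By (3.1), $\dot Z_j=\mathcal C\dot{\hat w}_j$ for $j\ge1$, and $\dot Z_0=\mathcal C_0\dot{\hat w}_0$. So $\tilde u_j$ is adapted to $\hat w_j$.

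Let $\mathcal G',\mathcal G_0'$ be the blocks of $\mathcal G,\mathcal G_0$ that act on $\overline W^{(N)}$. Solving (3.1) for the drifts gives
$$\begin{gathered}
\beta^{(N)}=(\mathrm{Id}+\mathcal G')^{-1}\big(\mathcal G\dot{\hat w}^{(N)}+(1-\theta)\mathcal Va\big),\\
\beta_j=\beta^{(N)}+\theta\mathcal V(a-\tilde u_j)\quad(j\ge1),\qquad
\beta_0=\mathcal G_0\dot{\hat w}^{(N)}-\mathcal G_0'\beta^{(N)}+\mathcal V_0a .
\end{gathered}\tag{A.1}$$
All drifts are therefore adapted to $(\hat w_j)_{j\ge1}$. By (F2), the density of $(w_0,\hat w_1,\dots,\hat w_N)$ does not involve $w_0$. Hence $w_0$ is independent of $(\hat w_j)_{j\ge1}$, which determines $(w_j,\tilde u_j)_{j\ge1}$. ∎

### A.2 Proof of Lemma 4.2

The argument is related to the energy bound on information in a Gaussian channel with feedback [14].

Using (3.9), put $q=(\mathrm{Id}+\mathcal A_i)^{-1}\kappa$. This process is progressive, and $\|q\|\le K\|\kappa\|$. Let $\hat w$ be $w$ with $\overline W_i$ replaced by $\overline W_i+\int_0^\cdot q\,dt$. Then $Z$ is the same functional of $\hat w$ as $Z_i^*$ is of $w$.

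Write $\chi=\mathcal B\dot w$ and $\hat\chi=\mathcal B\dot{\hat w}$. Since $|\mathcal B|=\|\chi\|$,
$$\|\hat\chi-\chi\|\le\|\chi\|\,\|q\| .\tag{A.2}$$
Fix a coordinate $l$ and a time $t$ at which $\chi(t)$ is independent of $Z_i^*|_{[0,t]}$. Put $s=\|\chi_l(t)\|$. For any bounded function $\psi$ of the path up to $t$, Gaussianity gives
$$\mathbb E\exp\big(\psi(Z_i^*)\chi_l(t)-\tfrac12s^2\psi(Z_i^*)^2\big)=1 .$$
By (F1) and (F3),
$$\mathbb E[\psi(Z)\hat\chi_l(t)]\le\tfrac12s^2\|\psi(Z)\|^2+\tfrac12\|q\|^2 .$$
Optimizing over real multiples of $\psi$ gives
$$|\mathbb E[\psi(Z)\hat\chi_l(t)]|\le s\|q\|\,\|\psi(Z)\| .$$
By truncation we may take $\psi(Z)=v_l(t)$. Summing over $l$, integrating in $t$ and applying Cauchy–Schwarz gives $|\langle\hat\chi,v\rangle|\le\|\chi\|\,\|q\|\,\|v\|$. Together with (A.2), this proves the lemma. ∎

### A.3 Proof of Lemma 4.3

For deterministic $\varphi,\varphi'\in L^2(0,T)$, (3.9) gives $\|\int\varphi\,dZ_i\|\ge c|\varphi|$. By (3.8), each $\dot Z_i$ is a uniformly bounded linear function of $\dot w_i$ and $\dot w^{(N)}$. Hence
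$$\Big|\mathbb E\Big[\int\varphi\,dZ_i\int\varphi'\,dZ_j\Big]\Big|\le K\theta|\varphi|\,|\varphi'|,\qquad i\ne j .$$
The orthogonal projection from the Gaussian space of $Z_j$ to that of $Z_i$ thus has norm at most $\min(1,K\theta)$. Conditional expectation acts on the $m$th chaos as the $m$th symmetric tensor power of this projection [18, Chapter 4]. The lemma follows from orthogonality of the chaoses. ∎

### A.4 Proof of Lemma 4.4

By (3.2), the new observation generates the same filtration as $X=Z_i^*+\int_0^\cdot p\,dt$, where $p$ is adapted to $X$. So $Z_i^*$ is adapted to $X$.

Write $\dot Z_i^*=\dot{\overline W}_i+q$. By (3.9), both $q$ and $w$ are causal functions of $(Z_i^*,w')$. By (F2), the density of $(X,w')$ on $[0,t]$ is
$$\mathbf 1_{\{\int_0^t|p|^2ds<\infty\}}\exp\Big(\int_0^tp\,dX-\frac12\int_0^t|p|^2ds\Big)\cdot\exp\Big(\int_0^tq\,dZ_i^*-\frac12\int_0^t|q|^2ds\Big).$$
The last factor depends only on $(Z_i^*,w')$, and the others only on $X$. Thus the conditional law of $w|_{[0,t]}$ given $X|_{[0,t]}$ depends only on $Z_i^*|_{[0,t]}$. Later increments of $w$ are independent of the past. Consequently,
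$$\mathbb E[g_i^*(t)\mid X|_{[0,t]}]=\mathbb E[g_i^*(t)\mid Z_i^*|_{[0,t]}]=0 .\qquad∎$$

### A.5 Proof of Proposition 4.1

Step 1 follows the relative entropy method for propagation of chaos [15]. Step 2 uses a time-dependent exponent, as in Gross [16]. Constants may now depend on $M$. Since $\rho\le1$, we may assume that $N$ is large.

Write $\|X\|_{\psi,\mathbb Q}=\inf\{s>0:\mathbb E_{\mathbb Q}e^{|X|^2/s^2}\le2\}$. This is a norm. For independent centered vectors of fixed dimension,
$$\Big\|\sum_jX_j\Big\|_{\psi,\mathbb Q}^2\le K\sum_j\|X_j\|_{\psi,\mathbb Q}^2 .$$

**Step 1: entropy.** Let $\hat w=(\hat w_0,\dots,\hat w_N)$ be as in A.1. On its path space, let $\mathbb P$ be its law and $\mathbb Q$ Wiener measure. Let $\Lambda_t$ and $\mathsf H(t)$ be the density and relative entropy on $[0,t]$. The maps $\gamma_j$ and (A.1) define the drifts on this space, and
$$|\beta_j(t)|\le|\omega_j(t)|+K\int_0^t\big(|a|+\theta|\tilde u_j|\big)ds .\tag{A.3}$$
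The term $\theta|\tilde u_j|$ is absent for $j=0$. Here $\omega_j(t)$ integrates a bounded kernel against $\hat w^{(N)}$, so $\|\omega_j(t)\|_{\psi,\mathbb Q}\le K\sqrt\theta$.

Under $\mathbb Q$, the followers' controls are independent. With $\mu=\mathbb E_{\mathbb Q}a$, this gives $\|a(t)-\mu(t)\|_{\psi,\mathbb Q}\le K\sqrt\theta$.

By (F3), any $X$ determined by the path up to $t$ satisfies
$$\mathbb E_{\mathbb P}|X|^2\le\|X\|_{\psi,\mathbb Q}^2\big(\mathsf H(t)+\log2\big).$$
Since $\mathbb E_{\mathbb P}a=0$, we get
$$\mathbb E_{\mathbb P}|a(t)|^2+|\mu(t)|^2=\mathbb E_{\mathbb P}|a(t)-\mu(t)|^2\le K\theta(1+\mathsf H(t)).$$
Treating the other terms of (A.3) in the same way yields $\mathbb E_{\mathbb P}|\beta_j(t)|^2\le K\theta(1+\mathsf H(t))$. By (F1), $\mathsf H$ is bounded for each $N$ and satisfies $\mathsf H(t)\le K\int_0^t(1+\mathsf H)ds$. Gronwall's inequality gives $\mathsf H\le K$, and hence $|\mu(t)|\le K\sqrt\theta$. Returning to (A.3),
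$$\|\beta_j(t)\|_{\psi,\mathbb Q}\le K\sqrt\theta .\tag{A.4}$$

**Step 2: change of measure.** Put $|\beta|^2=\sum_{j=0}^N|\beta_j|^2$. By (A.4) and Jensen's inequality, $\mathbb E_{\mathbb Q}e^{c|\beta(t)|^2}\le2$ for some $c>0$. Define $p$ by
$$p(0)=2,\qquad \dot p=-\frac{p^2(p-1)}{2c}.$$
Then $1<p(t)\le2$. By Itô's formula and $x(y-\log x)\le e^y$, the $\mathbb Q$-drift of $\Lambda_t^{p(t)}$ is
$$\frac{p(p-1)}{2c}\Lambda^p\big(c|\beta|^2-\log\Lambda^p\big)\le\frac1ce^{c|\beta|^2}.$$
Localization and Fatou's lemma give $\mathbb E_{\mathbb Q}\Lambda_T^{p(T)}\le1+2T/c$. By Hölder's inequality, (A.4) therefore holds under $\mathbb P$ too, with a larger constant.

**Step 3: pairs.** Fix $i\ne j$ and put $\Theta=\int_0^T(|\beta_i|^2+|\beta_j|^2)dt$. Step 2 and Jensen's inequality give $\mathbb E_{\mathbb P}e^{cN\Theta}\le2$. Define
$$D=\exp\Big(-\int_0^T\beta_i\,d\overline W_i-\int_0^T\beta_j\,d\overline W_j-\frac\Theta2\Big).$$
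Novikov's condition holds for large $N$. Under $d\mathbb P'=D\,d\mathbb P$, the processes $\hat w_i,\hat w_j$ are independent Brownian motions, so $Z_i,Z_j$ are independent.

For each fixed real $r$ and large $N$, Cauchy–Schwarz gives
$$\mathbb E_{\mathbb P}D^r\le\big(\mathbb E_{\mathbb P}e^{(2r^2-r)\Theta}\big)^{1/2}\le2 .$$
By the Burkholder–Davis–Gundy inequality, $\log D=O(\sqrt\theta)$ in every fixed $L^r(\mathbb P)$ with $1\le r<\infty$. Since $|D^{-1}-1|\le|\log D|(1+D^{-1})$,
$$\|D^{-1}-1\|_{L^4(\mathbb P')}\le K\sqrt\theta .$$
Let $\pi,\pi_i,\pi_j$ be the $\mathbb P'$-conditional expectations of $D^{-1}$ given $(Z_i,Z_j)$, $Z_i$ and $Z_j$, respectively. By Jensen's inequality, each is $1+O(\sqrt\theta)$ in $L^4(\mathbb P')$, and $1/\pi_i,1/\pi_j$ are bounded in $L^2(\mathbb P')$. Independence and Hölder's inequality give
$$\mathbb E'\frac{(\pi-\pi_i\pi_j)^2}{\pi_i\pi_j}\le K\theta .$$
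Finally, let $X,X'$ be $\mathbb P$-centered square-integrable functions of $Z_i,Z_j$. By independence under $\mathbb P'$ and Cauchy–Schwarz,
$$|\mathbb E_{\mathbb P}XX'|=|\mathbb E'[(\pi-\pi_i\pi_j)XX']|
\le K\sqrt\theta\,\big(\mathbb E'[\pi_i\pi_jX^2X'^2]\big)^{1/2}=K\sqrt\theta\,\|X\|\,\|X'\| .\qquad∎$$
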